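# How Well Can Lattice Search Choose a Belief State Partition for a POMDP?

Claude

*Autonomous unpublished manuscript*

## Abstract

Poupart and Boutilier choose a projection scheme for monitoring a POMDP by searching a lattice of schemes, guided by a linear programming bound on the loss in decision quality. We ask how well any search guided only by the values of this bound can do. Suppose one partition of the $n$ state variables, with blocks of bounded size, is to serve all α-vectors. We show that the best approximation ratio attainable with polynomially many evaluations of the bound is $\Theta(\sqrt{n/\log n})$. More generally, for $\rho$ between a large multiple of $\log n$ and $\sqrt n$, ratio $\rho$ costs $\exp(\Theta(n/\rho^2))$ evaluations, up to polynomial factors. These results count evaluations and leave other computation unrestricted. A simple randomized search with polynomial overhead attains ratio $O(\sqrt n)$ in $O(n\log n)$ evaluations. If the bound of a single α-vector is minimized instead, as in the original proposal, every finite ratio requires $n^{\Omega(n)}$ evaluations.

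## 1 Introduction

An agent that has solved a partially observable Markov decision process (POMDP) must still track its belief state in order to act. With many state variables this calls for approximation. Boyen and Koller [3] keep only the marginals on small sets of variables. Poupart and Boutilier [10] proposed that the value function should decide which marginals to keep. They bound the loss caused by a projection scheme through its *switch sets*, arrange the schemes in a lattice, and search the lattice greedily for a scheme with a small bound. They observe that the greedy search may miss the optimum and that other ways of navigating the lattice are possible.

To our knowledge, no approximation guarantee or lower bound has been proved for this search problem. The sequel [11] gives an algebraic switch test and faster heuristics, and compares them empirically on partitions with blocks of at most two variables. Recent work characterizes the linear measurements that suffice for exactly optimal decisions [1], but not the best choice when some loss is unavoidable. Structure search under KL-divergence can exploit submodularity [7], which the switch-set bound lacks.

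In this paper we study searches that learn about the POMDP only by evaluating the bound at nodes of their choice. The goal is one partition, shared by all α-vectors, with blocks of at most $w$ variables. For fixed $w\ge2$ we obtain the following, where $C$ depends only on $w$.

| Ratio $\rho$ to the best partition | Evaluations |
|---|---|
| $1\le\rho<2$ | $n^{\Theta(n)}$ |
| any constant $\rho\ge3$ | $2^{\Theta(n)}$ |
| $C\log n\le\rho\le\sqrt n$ | $\exp(\Theta(n/\rho^2))$, up to polynomial factors |
| $22w^{3/2}\sqrt n$ | $O(n\log n)$ suffice |

The upper bounds rest on one inequality: if a partition has a small bound, then the bound of *every* scheme is nearly determined by what that scheme retains inside the blocks of the partition. This fails for the bound of a single α-vector, which is the quantity minimized in [10]. For that objective we show that no search guided by its values improves substantially on enumeration. Tailoring a scheme to each vector can improve the optimum, but it destroys the structure that lets a search find it.

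Several of our tools are borrowed. Hiding a random solution behind a smooth baseline is the method of Svitkina and Fleischer [12] and Goemans et al. [4], who found square-root barriers for submodular problems. Our task there is to realize the hidden objective exactly as a switch-set bound. Our searches use binary search for a relevant variable [2], Owen's integral formula for Shapley values [9], the standard covariance estimate for influences [8], and a cancellation argument like that of Misra and Gries [6].

## 2 Projection Schemes and Switch Sets

### 2.1 The Switch-Set Bound

States are assignments to $n$ finite-valued variables. The value function is $V(b)=\max_{\alpha\in\aleph}b\cdot\alpha$ for a finite set $\aleph$ of vectors. We say that $\alpha$ *wins* at $b$ if it is the unique maximizer there.

A *scheme* $S$ is a family of sets of variables that contains all singletons and is closed under taking subsets. Its members are called *constraints* in [10]. We write $b\sim_S b'$ if the two belief states have equal marginals on every member of $S$. A partition is identified with the family of all subsets of its blocks. Its *width* is the size of its largest block.

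The linear program of [10] places $\alpha'$ in the switch set of $\alpha$ exactly when $\alpha$ wins at some $b$ and $\alpha'$ wins at some $b'\sim_S b$. The resulting bounds are

$$B_S(\alpha)=\max_{\alpha'}\max_s\,\bigl(\alpha(s)-\alpha'(s)\bigr),\qquad B(S)=\max_\alpha B_S(\alpha),$$

where $\alpha'$ ranges over the switch set. The switching relation is symmetric, so $B(S)$ is the largest value of $\|\alpha-\alpha'\|_\infty$ over all switches. The bound is *monotone*: $S\subseteq S'$ implies $B(S)\ge B(S')$.

Ties can be removed as follows. Fix a belief state $b_0$ at which all vectors have different values. Given finitely many belief states, replace each $b$ by $(1-\eta)b+\eta b_0$ for a small $\eta>0$. Each then has a winner, existing winners are unchanged, and all relations $\sim_S$ are preserved. The same device shows that pruning dominated vectors does not change $B$.

### 2.2 Searching the Lattice

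Fix $2\le w\le n$, and let $\beta$ be the least value of $B$ over partitions of width at most $w$. A *search* is an adaptive, possibly randomized procedure that knows $n$ and $w$ and may ask for the exact number $B(S)$ at any scheme $S$. It has no other access to the POMDP. It has *ratio* $\rho$ if, for every POMDP, with probability at least $1/2$ it returns a partition $Q$ of width at most $w$ with $B(Q)\le\rho\beta$. Its cost is the largest number of evaluations it makes.

The evaluated schemes may overlap and need not be usable for monitoring. The search of [10] also passes through such schemes.

## 3 Lower Bounds on Lattice Search

Our examples are one-stage POMDPs with action-dependent rewards. They have binary variables $\mathbf X=\{X_1,\dots,X_n\}$ and one more binary variable $Y$. Other numbers of variables are obtained by adding variables that affect nothing.

We identify an assignment $x$ to $\mathbf X$ with the set of variables it makes true. We write $S_X$ for the restriction of $S$ to $\mathbf X$. A scheme on $\mathbf X$ is *proper* if it does not contain $\mathbf X$ itself.

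### 3.1 Prescribing the Bound

A *gadget* is a triple $(K,\Gamma,\theta)$, where $K$ is a proper scheme on $\mathbf X$, $\Gamma$ is a set of pairs not in $K$, and $\theta>0$.

**Lemma 1.** *For any finite list of gadgets $(K_j,\Gamma_j,\theta_j)$ there is a POMDP with $B(S)=\max_jB_j(S)$, where*

$$B_j(S)=|\Gamma_j|+2\theta_j\ \text{ if } S_X\subseteq K_j,\qquad B_j(S)\le|\Gamma_j\setminus S_X|+\theta_j\ \text{ otherwise.}$$

*If $S_X$ is not proper, then $B(S)=0$.*

*Proof.* Give the gadgets disjoint nonempty open intervals $(a_j,a_j')\subset[1/3,2/3]$, and define

$$L_j(y)=\frac{y}{a_j}-1,\qquad R_j(y)=\frac{1-y}{1-a_j'}-1 .$$

Both take values in $[-1,2]$ on $[0,1]$. Their minimum $\tau_j$ is positive exactly on the $j$th interval.

Gadget $j$ has the following weighted *tests*:

- $\phi_e(x)=\mathbf 1[e\subseteq x]$, of weight $1$, for each $e\in\Gamma_j$;
- $\phi^+(x)=\mathbf 1[x\notin K_j]$, of weight $\theta_j$;
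- $\phi^-(x)=\mathbf 1[x=\mathbf X]$, of weight $\theta_j$.

An action selects, for every test $\phi$ of every gadget $j$, one of the three penalties $\phi(x)$, $L_j(y)$, $R_j(y)$. Its reward is $-\tfrac12$ times the weighted sum of the selected penalties. There is a winner at $b$ exactly when every test has a unique penalty of least expectation, and the winner selects those penalties.

Suppose $b\sim_Sb'$ both have winners. They give the same probability $u$ to $Y=1$, so they rank $L_j$ and $R_j$ alike. The penalty $\phi$ is selected exactly when its expectation is below $\tau_j(u)$, which requires $u$ to lie in the $j$th interval. Hence the two winners differ in at most one gadget. Let $B_j(S)$ be their greatest distance when $u$ lies in the $j$th interval. If $S_X$ is not proper, all expectations agree and no selection changes.

Since $|L_j-\phi|\le2$ and $|R_j-\phi|\le2$, a test whose selection changes contributes at most its weight to the distance. Thus $B_j(S)\le|\Gamma_j|+2\theta_j$ always. The selection for $\phi_e$ cannot change if $e\in S_X$.

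Suppose there is a set $M\in S_X\setminus K_j$. Then
$$\phi^-\le\mathbf 1[M\subseteq x]\le\phi^+,$$
and the middle function has the same expectation under $b$ and $b'$. So if $\phi^+$ is selected at either belief state, $\phi^-$ is selected at both. At most one of these two selections changes, which proves the second case.

Now suppose $S_X\subseteq K_j$. The matrix $\mathbf 1[M\subseteq x]$, indexed by $M,x\in K_j$, is triangular with unit diagonal when sets are ordered by size. Hence there is a signed measure $\nu$ supported on $K_j\cup\{\mathbf X\}$ with $\nu(\mathbf X)=1$ and
$$\sum_{x\supseteq M}\nu(x)=0\qquad\text{for all }M\in K_j .$$
Let $p$ be uniform on the assignments $x\in K_j$. For small $t>0$, $p'=p+t\nu$ is a distribution, and by inclusion–exclusion it has the same marginals as $p$ on every member of $K_j$.

Choose $u$ just above $a_j$, so that $0<L_j(u)<\min(t,R_j(u))$. Extend $p$ and $p'$ by an independent $Y$ of mean $u$. Every test of gadget $j$ has expectation $0$ under $p$ and at least $t$ under $p'$, so every selection changes from $\phi$ to $L_j$. At the state $x=\mathbf X$, $y=0$ we have $\phi-L_j=2$ for all these tests. The distance is therefore $|\Gamma_j|+2\theta_j$. ∎

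For a set $\Pi$ of pairs, let $\mathrm{cut}_\Pi(S)$ be the number of its pairs that are not in $S$.

**Corollary 2.** *Let $a>0$, and let $\psi$ be a monotone function on the proper schemes with*
$$\mathrm{cut}_\Pi+a\le\psi\le\mathrm{cut}_\Pi+2a .$$
*Then some POMDP has $B(S)=\psi(S_X)$ whenever $S_X$ is proper, and $B(S)=0$ otherwise.*

*Proof.* Use one gadget for every proper $K$, with $\Gamma=\Pi\setminus K$ and $\theta=(\psi(K)-\mathrm{cut}_\Pi(K))/2\le a$. A gadget with $K\supseteq S_X$ contributes $\psi(K)\le\psi(S_X)$, with equality at $K=S_X$. Any other gadget contributes at most $\mathrm{cut}_\Pi(S_X)+a\le\psi(S_X)$. ∎

### 3.2 A Hidden Matching

**Theorem 3.** *Let $n$ be even and $2\le w\le n/2$. A search of ratio $\rho$ on $n+1$ binary variables makes at least*
$$\tfrac14\exp\!\left(\frac{n}{256\rho^2}\right)-1$$
*evaluations. In particular, polynomially many evaluations force $\rho=\Omega(\sqrt{n/\log n})$.*

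*Proof.* Let $\Pi$ be a uniformly random perfect matching of $\mathbf X$, and put $d=n/(16\rho)$. The mean $\mu(S)=\mathbb E\,\mathrm{cut}_\Pi(S)$ is the number of pairs missing from $S$, divided by $n-1$. Define
$$\psi_\Pi=\operatorname{median}\{\mathrm{cut}_\Pi+2d,\ \ \mu+3d,\ \ \mathrm{cut}_\Pi+4d\}.$$
A median of monotone functions is monotone, so Corollary 2 realizes $\psi_\Pi$ with $a=2d$. The partition consisting of the pairs of $\Pi$ and the block $\{Y\}$ shows that $\beta\le4d$.

Call a scheme $S$ on $\mathbf X$ *revealing* if $|\mathrm{cut}_\Pi(S)-\mu(S)|>d$. At any other proper scheme, $\psi_\Pi$ equals the baseline $\mu+3d$, which does not depend on $\Pi$.

Fix $S$, and expose $\Pi$ in $n/2$ steps, each disclosing the partner of the first unmatched variable. The completions for two different partners correspond under a transposition that alters two pairs. So each increment of the Doob martingale of $\mathrm{cut}_\Pi(S)$ lies, given the past, in an interval of length $2$. The Azuma–Hoeffding inequality gives
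$$\Pr[S\text{ is revealing}]\le2e^{-d^2/n}.$$

Fix the coins of a search with $q$ evaluations and run it against the baseline, answering $0$ when $S_X$ is not proper. Except with probability $2(q+1)e^{-d^2/n}$ over $\Pi$, none of the evaluated schemes, nor the output $Q$, has a revealing restriction. In that case the true run is identical.

Each variable is separated by $Q_X$ from at least $n/2$ others, so $\mu(Q_X)\ge n/4$. Therefore
$$B(Q)>n/4=4\rho d\ge\rho\beta,$$
and the search fails. Averaging over the coins gives $2(q+1)e^{-d^2/n}\ge1/2$. ∎

### 3.3 Small Ratios and Tailored Schemes

A *tailored search* is defined as in Section 2.2, except that it evaluates and minimizes $B_S(\alpha)$ for one fixed vector $\alpha$.

**Theorem 4.** *Let $w$ divide $n$, with $2\le w\le n/2$. Let $N$ be the number of partitions of $\mathbf X$ into blocks of size exactly $w$, so that $N=n^{(1-1/w+o(1))n}$ for fixed $w$. On $n+1$ binary variables, at least $N/2-1$ evaluations are needed by*

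*(a) any search of ratio $\rho<2$;*

*(b) any tailored search of finite ratio.*

*Proof.* These $N$ partitions have the same number $c$ of constraints. No partition of $\mathbf X$ of width at most $w$ has more, because $(2^i-1)/i$ increases with $i$.

For each of the $N$ partitions $P$ we construct an instance with two properties. The answer at $S$ differs from a fixed baseline only if $S_X=P$, and success requires $Q_X=P$. For uniformly random $P$, a search with $q$ evaluations then succeeds with probability at most $(q+1)/N$.

(a) Let $\psi(S)=1$ if $S=P$ or $|S|>c$, and $\psi(S)=2$ otherwise. Apply Corollary 2 with $\Pi=\emptyset$ and $a=1$.

(b) Let $\mathcal M$ consist of the subsets of $\mathbf X$ with at least two members, and write $I_S=\mathcal M\setminus S_X$. Put
$$\mathcal I=\{I\subseteq\mathcal M:|I|\ge2^n-c\}\setminus\{I_P\}.$$
This family is closed under supersets, and its members have size at least two. Let $\chi_M(x)=-\prod_{i\in M}(2x_i-1)$ and $\delta=2^{-n-1}$. For each $I\subseteq\mathcal M$, introduce an action with reward
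$$\alpha_I(x,y)=\eta\sum_{M\in I}(\chi_M(x)-\delta)\;-\;y\,\mathbf 1[I\in\mathcal I].$$

If $\alpha_\emptyset$ wins at $b$, comparison with $\alpha_{\{M\}}$ gives $b\cdot\chi_M<\delta$ for every $M\in\mathcal M$. If $\alpha_I$ wins at $b'$, comparison with $\alpha_{I\setminus\{M\}}$ gives $b'\cdot\chi_M>\delta$ for every $M\in I$. So a switch from $\alpha_\emptyset$ to $\alpha_I$ requires $I\subseteq I_S$.

Conversely, let $b_I$ set $Y=0$ and give $x$ the probability $2^{-n}\bigl(1+2\delta\sum_{M\in I}\chi_M(x)\bigr)$. By orthogonality of the $\chi_M$, the vector $\alpha_I$ wins at $b_I$, and $b_I\sim_Sb_\emptyset$ whenever $I\subseteq I_S$. Each $\alpha_I$ is smallest when all variables are true. Hence
$$B_S(\alpha_\emptyset)=\eta(1+\delta)|I_S|+\mathbf 1[I_S\in\mathcal I].$$
This is $O(\eta)$ when $S_X=P$, and at least $1$ at every other permitted partition. Taking $\eta$ small defeats any given ratio. ∎

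## 4 Searches That Meet the Lower Bound

We return to an arbitrary POMDP on $n$ finite-valued variables.

### 4.1 An Inequality in the Lattice

**Lemma 5.** *For every scheme $S$ and every partition $P$,*
$$B(S)\le B(S\cap P)\le B(S)+2B(P).$$

*Proof.* The first inequality is monotonicity. For the second, let $b\sim_{S\cap P}b'$ have winners. Write $P(b)$ for the product of the marginals of $b$ on the blocks of $P$.

For $M\in S$, the marginal of $P(b)$ on $M$ is the product of the marginals of $b$ on the intersections of $M$ with the blocks. These intersections belong to $S\cap P$. Therefore
$$b\ \sim_P\ P(b)\ \sim_S\ P(b')\ \sim_P\ b'.$$
Remove ties as in Section 2.1, and apply the triangle inequality to the four winners. ∎

From now on $P$ is an optimal partition, unknown to the search. Let $J$ be the set of pairs that lie within its blocks, so that $|J|\le k:=n(w-1)/2$. Pairs outside $J$ are called *false*.

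For a set $F$ of pairs, let $S_F$ consist of all sets of at most $w$ variables that contain no pair from $F$. Define
$$f(F)=B(S_F),\qquad g(F)=B(S_F\cap P),\qquad h=f-g .$$
The search can evaluate $f$, which is nondecreasing in $F$. From the definitions and Lemma 5,

$$g(F)\text{ depends only on }F\cap J,\qquad g(\emptyset)=\beta,\qquad -2\beta\le h\le0. \tag{1}$$

### 4.2 Merging and Dissolving

Let $Q$ be a partition of width at most $w$, and let $C$ be the set of pairs it separates. Then $S_C=Q$. Put $\Delta=f(C)-f(\emptyset)$. If $\Delta=0$ then $Q$ is optimal, since $f(\emptyset)\le\beta$.

A *$\rho$-finder* takes such a $Q$ with $\Delta>0$ and returns a pair in $C$. Whenever $B(Q)>\rho\beta$, the pair must be false with probability at most $1/(8w)$.

Given a finder, start with $Q$ consisting of singletons and perform the following round $2n$ times.

1. Evaluate $B(Q)$, and stop if $\Delta=0$.
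2. Obtain a pair from the finder, and merge the two blocks that it joins.
3. If the merged block has more than $w$ variables, dissolve it into singletons.

Return the best partition evaluated in step 1.

**Lemma 6.** *With a $\rho$-finder, this search has ratio $\rho$.*

*Proof.* Each current block is spanned by a tree of returned pairs, and these trees have fewer than $n$ edges in all. A dissolved tree has at most $2w-1$ edges. At least one of them is false, because the tree connects more than $w$ variables.

If the search fails, then $B(Q)>\rho\beta$ in all $2n$ rounds. More than $n$ edges were dissolved, so more than $n/(2w)$ of these rounds returned a false pair. But the expected number of rounds that have $B(Q)>\rho\beta$ and return a false pair is at most $n/(4w)$. Markov's inequality completes the proof. ∎

### 4.3 Following a Random Chain

Our first finder orders $C$ at random. Along the prefixes of this order, $f$ rises from $f(\emptyset)$ to $f(C)$. The finder draws a level uniformly between these two values, and locates by binary search the pair at which $f$ crosses it.

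**Theorem 7.** *With this finder, the search has ratio at most $22w^{3/2}\sqrt n$. It uses $O(n\log n)$ evaluations and, for fixed $w$, polynomial additional time.*

*Proof.* Given the order, a pair is returned with probability equal to its increment of $f$, divided by $\Delta$. By (1), a false pair has the same increment for $f$ as for $h$. Let $D_e$ be the expected increment of $h$ at $e$. The increments telescope, so
$$\Delta\cdot\Pr[\text{false}]=h(C)-h(\emptyset)-\sum_{e\in J\cap C}D_e .$$

Generate the order by independent uniform arrival times in $[0,1]$, and let $F_p$ be the set of pairs that have arrived by time $p$. Conditioning on the arrival time of $e$ gives
$$D_e=\int_0^1\mathbb E\bigl[h(F_p\cup\{e\})-h(F_p\setminus\{e\})\bigr]dp=\int_0^1\frac{\operatorname{Cov}\bigl(h(F_p),\mathbf 1[e\in F_p]\bigr)}{p(1-p)}\,dp .$$
The standard deviation of $h(F_p)$ is at most $\beta$, by (1). That of $|F_p\cap J|$ is at most $\sqrt{kp(1-p)}$. By Cauchy–Schwarz,
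$$\Bigl|\sum_{e\in J\cap C}D_e\Bigr|\le\beta\sqrt k\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi\beta\sqrt k .$$
Since $h(C)\le0$ and $h(\emptyset)=f(\emptyset)-\beta$, we obtain
$$\Pr[\text{false}]\le\frac{\beta(1+\pi\sqrt k)-f(\emptyset)}{B(Q)-f(\emptyset)} .$$
This is at most $1/(8w)$ when $B(Q)>8w(1+\pi\sqrt k)\beta$. Finally, $8w(1+\pi\sqrt k)\le22w^{3/2}\sqrt n$. ∎

### 4.4 Spending More Evaluations

To match Theorem 3, we reuse each sample of $f$ to estimate its mean under many nearby distributions.

**Theorem 8.** *For every integer $1\le m\le n$ there is a search of ratio $O(w(m+\log n))$ that uses $\exp(18nw/m^2)\cdot n^{O(1)}$ evaluations.*

*Proof.* We construct a finder. Put
$$\delta=\frac1{16w},\qquad t=\frac{36k}{m^2},\qquad \Lambda=A\,w(m+\log n),\qquad \sigma=\frac\Delta\Lambda,$$
where $A$ is a large absolute constant. We may assume $B(Q)>(2\Lambda+1)\beta$, so that $2\beta\le\sigma$.

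For $z\in[0,1]^C$, let $H(z)$ be the mean of $f(F)-f(\emptyset)$ when each $e$ enters $F$ independently with probability $z_e$. Then $H(\mathbf 0)=0$ and $H(\mathbf 1)=\Delta$. By (1),

$$|H(z)-H(z')|\le\sigma\quad\text{whenever }z\text{ and }z'\text{ agree on }J\cap C. \tag{2}$$

*The grid.* For $0\le i\le m$, let $p_i=i^2/(2m^2)$ and $p_{2m-i}=1-p_i$. Write $v_i=p_i(1-p_i)$, and call $1,\dots,2m-1$ the *bases*.

For $1\le i\le m$ we have $v_i\ge i^2/(4m^2)$ and $|p_{i\pm1}-p_i|\le3i/(2m^2)$. For $1\le i<m$ we have $1\le v_{i+1}/v_i\le p_{i+1}/p_i\le4$. By symmetry, for every base $i$ and every adjacent base $i'$,

$$(p_{i\pm1}-p_i)^2/v_i\le9/m^2,\qquad v_i\le4v_{i'}. \tag{3}$$

A *tilt at base $i$* is a vector $z\in\{p_0,\dots,p_{2m}\}^C$ that differs from $p_i$ in at most $k$ coordinates and whose *weight*
$$W_i(z)=\sum_{e\in C}(z_e-p_i)^2/v_i$$
is at most $t$.

*Estimation.* Sample $F$ with all probabilities equal to $p_i$. For a tilt $z$ at that base, multiply $f(F)-f(\emptyset)$ by the likelihood ratio of $z$ to the sampling distribution. The product has mean $H(z)$ and second moment at most
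$$\Delta^2\prod_e\bigl(1+(z_e-p_i)^2/v_i\bigr)\le\Delta^2e^t .$$
By Chebyshev's inequality, the average of $\lceil4\Lambda^2e^t\rceil$ samples is within $\sigma$ of $H(z)$ with probability at least $3/4$.

There are $\exp(O(k\log n))$ tilts, and the same samples serve all tilts at one base. Taking medians of $O(k\log n)$ such averages gives estimates $\hat H_i(z)$ that are all within $\sigma$ of the truth, with probability at least $1-\delta$. This uses $e^tn^{O(1)}$ evaluations. Assume from now on that the estimates are this accurate.

*The finder.* A *reduction* of a tilt $z$ at base $i$ resets some coordinates to $p_i$, producing a tilt $z'$ with
$$W_i(z')\le(1-\delta)W_i(z),\qquad|\hat H_i(z')-\hat H_i(z)|\le3\sigma .$$
The finder looks for a tilt of positive weight that has no reduction. It returns a coordinate $e$ of that tilt with probability proportional to $(z_e-p_i)^2$. If there is no such tilt, it returns any pair in $C$.

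Suppose it finds one. By (2), resetting all false coordinates changes $\hat H_i$ by at most $3\sigma$. This is not a reduction, so the false coordinates carry less than a fraction $\delta$ of the weight. Allowing for inaccurate estimates, the probability of a false pair is at most $2\delta=1/(8w)$, provided that accurate estimates always yield such a tilt.

*Existence.* Suppose instead that every tilt of positive weight has a reduction. A reduction changes $H$ by at most $5\sigma$. At most $3/\delta$ reductions bring any weight down to $t/16$. A positive weight is at least $m^{-4}$, so $O(\delta^{-1}\log n)$ reductions bring any weight down to zero.

Start at base $1$ with the vector that is $0$ on $J\cap C$ and $p_1$ elsewhere. It is a tilt by (3), and its value of $H$ is within $\sigma$ of $0$ by (2).

Given a tilt at a base $i<2m-1$, reduce it to a tilt $z$ with $W_i(z)\le t/16$. Keep the coordinates in $J\cap C$, and set all others to $p_{i+1}$. This last change moves $H$ by at most $\sigma$. By (3), the new vector has weight at base $i+1$ at most
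$$\sum_{e\in J\cap C}\frac{2(z_e-p_i)^2+2(p_i-p_{i+1})^2}{v_{i+1}}\le8\cdot\frac t{16}+\frac{18k}{m^2}=t,$$
so it is a tilt there. Continue to base $2m-1$, and then reduce to weight zero. This reaches the constant vector $p_{2m-1}\mathbf 1$.

The vector that is $1$ on $J\cap C$ and $p_{2m-1}$ elsewhere is also a tilt at this base. Its value of $H$ is within $\sigma$ of $\Delta$, and it reduces to the same constant vector. Adding all the changes gives
$$\Delta\le O\bigl(w(m+\log n)\bigr)\,\sigma,$$
with an absolute implied constant. For large $A$ this contradicts $\Delta=\Lambda\sigma$.

We therefore have a $(2\Lambda+1)$-finder, and Lemma 6 applies. ∎

For fixed $w$, taking $m=\lceil\sqrt{n/\log n}\,\rceil$ gives ratio $O(\sqrt{n/\log n})$ with polynomially many evaluations. Taking $m$ proportional to $\rho$ gives the third row of the table. Both match Theorem 3. This finder enumerates tilts, so its running time is not polynomial.

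### 4.5 A Constant Ratio

**Theorem 9.** *A deterministic search attains ratio $3$ with at most $w^{2n}$ evaluations.*

*Proof.* Evaluate every partition with at most $w^2$ blocks. For $Q$ of width at most $w$, let $B^*(Q)$ be the largest value found among the partitions $R\supseteq Q$. Return the $Q$ that minimizes $B^*$. By monotonicity, $B^*(Q)\le B^*(P)\le\beta$.

Call two blocks of $Q$ adjacent if they meet a common block of $P$. Each has at most $w(w-1)$ neighbors, so the blocks can be properly colored with $w^2$ colors. Merging each color class gives an evaluated partition $R\supseteq Q$ with $R\cap P=Q\cap P$. By Lemma 5,
$$B(Q)\le B(R\cap P)\le B(R)+2\beta\le3\beta.\qquad∎$$

## 5 Illustrative Example

A small example shows why our searches visit schemes larger than the one they return. Suppose each of $n$ parts comes in one of two sizes, and the parts are to be fitted together according to a perfect matching $P$. Scrapping the batch earns $0$. Assembling it earns $1$ for each pair of equal sizes and $-1$ for each unequal pair. There are just two α-vectors.

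If $S$ contains every pair of $P$, then $B(S)=0$. If it omits a pair, start from the uniform distribution and correlate that pair either positively or negatively. The two belief states agree on $S$ and call for different actions, so $B(S)=n/2$.

Among schemes with no more constraints than $P$, the bound is thus constant except at $P$ itself. A search confined to these schemes, as the greedy search is, can only guess. With $w=2$, the search of Theorem 7 instead starts from the scheme that keeps all pairs and deletes the pairs of $C$ in random order. The bound jumps at the first deleted pair of $P$, and binary search locates it. After $n/2$ rounds the search has recovered $P$.

## 6 Extensions

**Several stages.** Section 4 uses only monotonicity and Lemma 5, and both are preserved by nonnegative combinations. The searches therefore apply to the cumulative bound $U$ of [10] when one partition is used throughout. For one stage, both $U$ and the alternative-plan bound $E$ of [10] reduce to constant multiples of $B$, so Theorems 3 and 4(a) apply to them as well. We claim no upper bound for $E$ over several stages.

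**Reading the vectors.** The examples of Section 3 have very many α-vectors, and the lower bounds there do not cover methods that inspect the vectors, such as the vector-space search of [11]. The barrier at ratio $2$ survives both objections under the Exponential Time Hypothesis (ETH).

We use the following theorem of Lokshtanov, Marx and Saurabh [5]. Given sets $A_1,\dots,A_s\subseteq[r]\times[r]$, the problem is to decide whether the graph of some permutation of $[r]$ meets all of them. Under ETH, this cannot be done in time $2^{o(r\log r)}$ times a polynomial in the input size.

**Theorem 10.** *Under ETH, for $w=2$ and $\rho<2$, no deterministic algorithm given $\aleph$ as explicit tables attains ratio $\rho$ in time $2^{o(n\log n)}$ times a polynomial in the input size.*

*Proof.* We may assume each $A_j$ is nonempty. Take one variable for each row and each column, and view $A_j$ as a set of pairs. Apply Lemma 1 to the gadgets $(K_j,\emptyset,1)$, where $K_j$ consists of the sets that contain no pair of $A_j$.

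A partition of width at most two has bound at most $1$ if it contains a pair from every $A_j$, and bound $2$ otherwise. Its row–column pairs extend to a permutation. So an algorithm of ratio below $2$ decides the problem.

The interval endpoints and the crossings of $L_j$ with $R_j$ divide the range of $u$ into $O(s)$ pieces. On each piece at most four selections can win. With equally spaced intervals, these $O(s)$ vectors can be written out in time $2^{O(r)}s^{O(1)}$. ∎

## 7 Concluding Remarks

For a shared partition of bounded width, polynomially many evaluations of the switch-set bound yield ratio $\Theta(\sqrt{n/\log n})$ and no better. A search with $O(n\log n)$ evaluations comes within a factor $O(\sqrt{\log n})$ of this limit. Its evaluated schemes have up to $O(n^w)$ constraints, so its linear programs are larger than those of the greedy search.

Our ratios concern the bound $B$, which can greatly exceed the loss actually incurred. Three questions remain open. We do not know where between ratios $2$ and $3$ the cost drops from $n^{\Theta(n)}$ to $2^{\Theta(n)}$. Our bounds do not match for ratios that grow more slowly than $\log n$. Finally, Lemma 5 requires the optimum to be a partition, and we do not know whether a search can compete with the best overlapping scheme.
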